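# Perfect Sequential Screening Characterizes Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets of qualified agents a firm can select with a fixed sequence of linear tests, when agents manipulate their features between tests. The firm must admit no unqualified agent and may lose only an arbitrarily small fraction of the qualified ones. Once the manipulation budget exceeds the inradius of the qualified set, a single classifier without false positives accepts nobody.

We show that in this regime a pipeline can select any ellipsoid, by forcing the agents to zig-zag. For each fixed accuracy, the number of tests is polynomial in the dimension and independent of the budget. Conversely, ellipsoids are the only convex bodies that can be selected at such budgets under every Mahalanobis cost. We also determine all budgets at which a given ellipsoid can be selected. Small and large budgets work, and an interval of intermediate budgets does not.

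## 1 Introduction

Hiring, admissions and lending decisions are often made in stages, and an applicant can adjust how she presents herself from one stage to the next. Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2023) model this by a sequence of linear tests. An agent is accepted if she can visit their positive regions, in order, along a path of length at most her budget $\tau$. They show that she may pass cheaply by *zig-zagging* between the tests. Their *conservative defense* avoids false positives by shifting each test by $\tau$.

A zig-zag also consumes budget, and the firm decides where zig-zags are required. A long pipeline can therefore charge agents an amount that depends on where they start, although every agent faces the same tests. This raises a question about the expressive power of the model: *if the firm may use as many linear tests as it likes, which qualified regions can it select with no false positives and vanishing false negatives?* We call such regions *screenable*.

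A single classifier, linear or not, accepts a union of balls of radius $\tau$. It is therefore useless when the qualified region contains no such ball. We will see that for pipelines the answer in this regime depends sharply on the shape of the region.

**Our Contributions.** Our main result is that a convex body in $\mathbb R^d$, $d\ge2$, is screenable at large budgets under every Mahalanobis cost if and only if it is an ellipsoid (Theorem 5.1).

In Section 3 we prove a necessary condition that applies to pipelines of any length. It comes from examining which of finitely many agents moves first. It implies that no polytope is screenable at any positive budget.

In Section 4 we construct the defense. Given an ellipsoid $E$ centered at the origin and a budget at least its shortest semi-axis, we build a pipeline of $d^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ linear tests that accepts all of $(1-\varepsilon)E$ and nobody outside $E$. If agents could not manipulate at all, the same task would require exponentially many tests, already for $\varepsilon=1/2$.

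In Section 4.3 we show that an ellipsoid with shortest and longest semi-axes $a$ and $b$ is screenable exactly when
$$\tau\le a^2/b\qquad\text{or}\qquad\tau\ge a .$$
Thus the firm can be strictly better off when agents have a larger budget.

In Section 5 we prove the converse. For every other convex body, a small perturbation of its John ellipsoid defines a cost under which all large budgets fail.

**Related Work.** Strategic classification goes back to Brückner and Scheffer (2011) and Hardt et al. (2016). We take the sequential model from Cohen et al. (2023), whose defense replaces each given test by one modified test. The no-false-positive objective also appears in Ahmadi et al. (2022). That a designer can benefit from making qualified agents falsify is known from Perez-Richet and Skreta (2022).

The closest later work is by Qiu and Shan (2025), who study two tests in the plane. They show that a fixed order is optimal, that tilted tests can beat shifted ones, and that all qualified agents can be selected if the tests may depend on a message from the agent. They also interpret zig-zags as light rays between mirrors, a picture that guides our construction. We allow no messages, but any dimension and any number of tests. Huang, Alkarmi and Liu (2026) study a different multi-stage problem, that of encouraging honest improvement. To our knowledge, the screenable regions of long pipelines have not been studied before.

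On the technical side, the cost of a pipeline is a work function from convex body chasing, with time reversed and a free endpoint (Argue et al., 2020; Sellke, 2020). Its convexity and Lipschitz continuity are standard there. Our bound on the number of tests uses Hilbert's identity, which writes powers of the Euclidean norm as sums of powers of linear forms. Barvinok (2003) uses related sums to approximate norms.

## 2 Our Model

Agents are points of $\mathbb R^d$, with $d\ge2$. The qualified agents form a convex body $K$, that is, a compact convex set with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $\sigma_K(v)=\max_{x\in K}\langle v,x\rangle$ for the support function, and $t_+=\max(t,0)$.

A *Mahalanobis cost* has the form $c(x,x')=\|L^{-1}(x-x')\|$ with $L$ positive definite. Its unit ball is $U=LB$. A *test* is a closed halfspace, and a *pipeline* is a finite sequence $H_1,\dots,H_m$ of tests. Agents know the pipeline and share a budget $\tau>0$.

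### 2.1 Agent's Manipulation

**Definition 2.1 (Cost and acceptance region).** The cost of a pipeline for an agent $x=x_0$ is
$$f(x)=\min\Big\{\sum_{i=1}^m c(x_{i-1},x_i)\ :\ x_i\in H_i\text{ for all }i\Big\}.$$
Its *acceptance region* is $A=\{x:f(x)\le\tau\}$.

A convex combination of two feasible paths, taken vertex by vertex, is feasible. Hence $f$ and $A$ are convex. Also, $f$ is 1-Lipschitz with respect to $c$.

### 2.2 Firm's Objective

**Definition 2.2 (Screenable).** The body $K$ is *screenable at budget $\tau$* if, for every compact $K'\subset\operatorname{int}K$, some pipeline has $K'\subseteq A\subseteq K$.

Suppose the population has a density that is positive on $K$. Since $A$ is convex, $K$ is then screenable exactly when the true positive rate can be made arbitrarily close to 1 subject to $A\subseteq K$.

The *depth* of $y\in\operatorname{int}K$ is
$$\rho_K(y)=\max\{t:y+tU\subseteq K\}=\min_{\|v\|=1}\frac{\sigma_K(v)-\langle v,y\rangle}{\sigma_U(v)}. \tag{1}$$
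The maximum depth is the *inradius*. The *contact normals* of $y$ are the vectors $v/\sigma_U(v)$ for which $v$ attains the minimum in (1). For the Euclidean cost, they are the unit vectors pointing from $y$ to its nearest boundary points.

The substitution $x\mapsto L^{-1}x$ makes the cost Euclidean. It preserves screenability, depth, and the products $\langle u,z-y\rangle$ of contact normals with displacements. We therefore use the Euclidean cost until Section 5.

## 3 Best Response of Agents in a Pipeline of Any Length

In this section we derive constraints that every pipeline obeys. The proofs use only that the tests are closed and convex, so all our impossibility results extend to such tests.

### 3.1 The Acceptance Region Determines the Cost

**Lemma 3.1.** *Let $y=y_0,\dots,y_m$ be an optimal path, and let $s_i$ be the length of its first $i$ moves. If $y_i\ne y_{i-1}$, put $u_i=(y_{i-1}-y_i)/\|y_{i-1}-y_i\|$. Then for every $x$,*
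$$f(x)\ge f(y)+\langle u_i,x-y\rangle-2s_{i-1}.$$

*Proof.* Let $f_i\le f$ be the cost of $H_i,\dots,H_m$. We have $f_i(y_{i-1})=f(y)-s_{i-1}$ and $f_i(y_i)\le f(y)-s_i$. Any subgradient $v$ of $f_i$ at $y_{i-1}$ therefore satisfies $\langle v,u_i\rangle\ge1$. Since $\|v\|\le1$, we get $v=u_i$. Thus
$$f(x)\ge f_i(x)\ge f(y)-s_{i-1}+\langle u_i,x-y_{i-1}\rangle,$$
and $\|y_{i-1}-y\|\le s_{i-1}$ completes the proof. ∎

**Claim 3.2.** *If $A$ is bounded, then $f(x)=(\tau-\rho_A(x))_+$ for all $x\in A$, where $\rho_A(x)=\max\{t:x+tB\subseteq A\}$.*

*Proof.* The Lipschitz property gives $\rho_A(x)\ge\tau-f(x)$, which settles the case $f(x)=0$. If $f(x)>0$, apply Lemma 3.1 to the first nonzero move. It gives a unit vector $u$ with $f(x+tu)\ge f(x)+t$, so $\rho_A(x)\le\tau-f(x)$. ∎

### 3.2 The First Agent to Move

Until some member of a group of agents moves, every test must contain the whole group. This restricts the direction of the first move.

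**Definition 3.3.** Let $Y\subset\operatorname{int}K$ be finite. A point $y\in Y$ is *free in $Y$* if it has a contact normal $u$ such that
$$\langle v,z-y\rangle\le\langle u,z-y\rangle$$
for every contact normal $v$ of $y$ and every $z\in Y$.

**Theorem 3.4.** *Suppose $K$ is screenable at budget $\tau$. If a finite set $Y\subset\operatorname{int}K$ contains a point of depth less than $\tau$, then some point of depth less than $\tau$ is free in $Y$.*

An approximating pipeline may begin with any number of tiny moves. The proof therefore follows the first agent to travel a fixed distance $\eta$, using estimates that do not depend on the number of tests.

*Proof.* Let $D$ be the diameter of $Y$. First consider one pipeline with cost $f$, and let $0<\eta\le\max_Yf$. Fix an optimal path for each agent in $Y$. Let $j$ be the first stage by which some agent has traveled at least $\eta$, and let $y$ be such an agent. In the notation of Lemma 3.1, set
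$$\bar s_i=\min(s_i,\eta),\qquad \delta_i=\bar s_i-\bar s_{i-1},\qquad p=\frac1\eta\sum_i\delta_iu_i .$$
For moves of length zero, $u_i$ may be any unit vector. Averaging Lemma 3.1 with weights $\delta_i/\eta$ gives
$$f(x)\ge f(y)+\langle p,x-y\rangle-2\eta\qquad\text{for all }x. \tag{2}$$

Now take $z\in Y$ with optimal path $(z_i)$, and let $w=z-y$ and $\theta\in(0,1]$. Put $\theta_i=\theta(1-\bar s_i/\eta)$, which vanishes for $i\ge j$. The points
$$(1-\theta_i)y_i+\theta_iz_i=(y_i+\theta_iw)+\theta_ie_i,\qquad e_i=(z_i-z)-(y_i-y),$$
form a feasible path from $y+\theta w$. Both agents travel less than $\eta$ in their first $j-1$ moves. Hence the sequence $(\theta_ie_i)$ has length at most
$$\sum_i\theta_i\|e_i-e_{i-1}\|+\sum_i(\theta_{i-1}-\theta_i)\|e_{i-1}\|\le4\theta\eta .$$
The $i$-th move of the sequence $(y_i+\theta_iw)$ has length at most
$$(s_i-s_{i-1}-\delta_i)+\delta_i\|u_i+\theta w/\eta\|.$$
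For a unit vector $u$ we have $\|u+\xi\|\le1+\langle u,\xi\rangle+\|\xi\|^2/2$. Summing over $i$ yields
$$f(y+\theta w)\le f(y)+\theta\langle p,w\rangle+4\theta\eta+\frac{\theta^2D^2}{2\eta}. \tag{3}$$

Next take pipelines whose acceptance regions lie in $K$ and exhaust its interior. By Claim 3.2, their costs converge on $\operatorname{int}K$ to $F=(\tau-\rho_K)_+$. Fix $0<\eta<\max_YF$. Along a subsequence, $y$ is constant and $p$ converges. So (2) and (3) hold for $F$ on $\operatorname{int}K$, and $F(y)\ge\eta$.

By (1), each contact normal $v$ of $y$ satisfies $F(y+\theta w)\ge F(y)+\theta\langle v,w\rangle$. Comparing with (3) and letting $\theta\to0$ gives $\langle v,w\rangle\le\langle p,w\rangle+4\eta$.

Finally let $\eta\to0$, again along a subsequence. We obtain $y\in Y$ with $F(y)>0$, and a subgradient $p$ of $F$ at $y$, such that $\langle v,z-y\rangle\le\langle p,z-y\rangle$ for all contact normals $v$ of $y$ and all $z\in Y$. Near $y$, formula (1) expresses $F$ as the maximum of a compact family of affine functions. Hence $p$ is a convex combination of contact normals of $y$. Any normal with positive weight in this combination shows that $y$ is free. ∎

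### 3.3 Polytopes Are Not Screenable

**Corollary 3.5.** *No bounded polytope is screenable at any budget $\tau>0$.*

*Proof.* Let $u_i$ be the outer unit normal of facet $i$. For each pair of facets $i,j$ that meet in a $(d-2)$-dimensional face, choose an interior point $y_{ij}$ close to a relative interior point of that face and equidistant from the two facet hyperplanes. We can ensure that its depth is less than $\tau$ and that its contact normals are exactly $u_i$ and $u_j$. Let $Y$ consist of these points.

Facet $i$ is bounded, so it has another neighbor $l\ne j$. The point $y_{il}$ is closer to hyperplane $i$ than to hyperplane $j$. This gives $\langle u_i-u_j,\,y_{il}-y_{ij}\rangle>0$, so $u_j$ does not witness that $y_{ij}$ is free. By symmetry, neither does $u_i$. No point of $Y$ is free, and Theorem 3.4 applies. ∎

## 4 A Zig-Zag Defense for Ellipsoids

We now take the firm's point of view. All ellipsoids in this section are centered at the origin.

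**Theorem 4.1.** *Let $K$ be an ellipsoid with shortest semi-axis $a$, let $\tau\ge a$, and let $0<\varepsilon\le1/2$. There is a pipeline of $d^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ linear tests with*
$$(1-\varepsilon)K\subseteq A\subseteq K .$$
*The implied constant is absolute.*

For comparison, if agents cannot manipulate, then $A$ is the intersection of the tests. In that case $\frac12K\subseteq A\subseteq K$ requires at least $e^{d/8}$ tests. Indeed, we may take $K=B$. The closed caps cut off by the tests must cover the sphere, and each has measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2).

### 4.1 Charging Agents by Making Them Bounce

Put $n=d-1$ and write points as $(y,h)\in\mathbb R^n\times\mathbb R$. We call $y$ the *horizontal part* and $\{h=0\}$ the *floor*. An agent who passes $h\ge0$ and then $h\le0$ meets the floor on the way. So these two tests have the same effect as requiring a visit to the floor, and we treat the floor as one test.

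**Example 4.2.** Let $\tau\ge1$. Require a visit to the floor and then impose $h\ge\tau-1$. An agent $(y,h)$ pays $|h|+\tau-1$, so the acceptance region is exactly the slab $|h|\le1$, however large $\tau$ is.

We will squeeze this slab into an ellipsoid by inserting many small bounces. A *hinge sum* is a function $\psi=\sum_{l=1}^m(\ell_l)_+$ with each $\ell_l$ affine on $\mathbb R^n$. Its *total slope* is $\sum_l\|\nabla\ell_l\|$. The *block* of $\psi$ imposes, for $l=1,\dots,m$ in turn, the test $h\ge\ell_l(y)/2$ followed by the floor.

**Lemma 4.3.** *Let $\psi$ have total slope at most $\Lambda$. For $y,y'\in\mathbb R^n$ put $D=\sqrt{\|y-y'\|^2+\psi(y)^2}$.*

1. *Every path through the block from $(y,0)$ to $(y',0)$ has length at least $D/(1+\Lambda)$.*
2. *Some such path has length at most $(1+\Lambda)D$ and has all its horizontal parts in the segment $[y,y']$.*

*Proof.* Let a path have length $T$ and total vertical travel $V$. It stays within distance $T$ of its start, so $V\ge\psi(y)-\Lambda T$. The triangle inequality gives $T\ge\sqrt{\|y-y'\|^2+V^2}$. Hence $D\le(1+\Lambda)T$.

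For the second part, divide $[y,y']$ into $m$ pieces proportional to the numbers $(\ell_l(y))_+$, or arbitrarily if they all vanish. Over the $l$-th piece, erect a symmetric tent of height $(\ell_l(y))_+/2$. The resulting path has length $D$. Raising the $l$-th apex by $\|\nabla\ell_l\|\,\|y-y'\|/2$ for each $l$ makes the path feasible and adds at most $\Lambda\|y-y'\|\le\Lambda D$. ∎

### 4.2 From a Slab to an Ellipsoid

It suffices to obtain $(1-6\varepsilon)K\subseteq A\subseteq K$ for $\varepsilon\le1/10$. Let $\kappa=(1-2\varepsilon)/(1+\varepsilon)$. Form $E$ from $\kappa K$ by multiplying one shortest axis by $\sqrt{1-\varepsilon}$, and choose units in which this semi-axis is 1. Then
$$E=\Big\{(x,h):h^2+\sum_{i=1}^n\gamma_ix_i^2\le1\Big\},\qquad 0<\gamma_i\le1-\varepsilon,\qquad\tau\ge1+\varepsilon .$$
Since $(1-2\varepsilon)\kappa\sqrt{1-\varepsilon}\ge1-6\varepsilon$, our goal becomes
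$$(1-2\varepsilon)E\subseteq A\subseteq\kappa^{-1}E. \tag{4}$$

For $s\in[0,1]$ define
$$M_s=\operatorname{diag}\Big(\frac{s\gamma_i}{1-s\gamma_i}\Big),\qquad R_s(y)=\sqrt{1-y^\top M_sy},\qquad g_s=1-R_s .$$
Each $g_s$ is convex, and $g_0=0$. Expanding both sides verifies the identity
$$\|x-y\|^2+h^2-R_1(y)^2=\Big(h^2+\sum_i\gamma_ix_i^2-1\Big)+\sum_i\frac{(y_i-(1-\gamma_i)x_i)^2}{1-\gamma_i}. \tag{5}$$
It shows that $E$ is the union of the balls of radius $R_1(y)$ centered at $(y,0)$. So we want to charge an agent who reaches the floor at $y$ an additional $g_1(y)$.

We collect this charge gradually. Let
$$q_s(y)=\sum_i\frac{\gamma_iy_i^2}{(1-s\gamma_i)^2},\qquad\phi_s=\frac{q_s}{2\sqrt{1-sq_s}} .$$
We have $q_s=y^\top(\partial_sM_s)y$ and $s\,\partial_sM_s=M_s+M_s^2$. Hence $1-\|\nabla g_s\|^2=(1-sq_s)/R_s^2$ and $\partial_sg_s=q_s/(2R_s)$. This gives the key equation
$$\partial_sg_s=\phi_s\sqrt{1-\|\nabla g_s\|^2}. \tag{6}$$
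It is the Hamilton–Jacobi equation for the length element of Lemma 4.3, with $\phi_s$ in place of $\psi$.

Define the norm $\|y\|_*=\sqrt{q_1(y)}$, which is at most $\|y\|/\varepsilon$. Set
$$\Omega=\{\|y\|_*\le1-2\varepsilon\},\qquad\Omega'=\{\|y\|_*\le1-\varepsilon\},\qquad\zeta=\varepsilon^3/8 .$$
On $\Omega'$ we have $q_s\le q_1\le1-\varepsilon$ and $R_s^2\ge1-sq_s\ge\varepsilon$.

Below, $C$ denotes quantities bounded by $\varepsilon^{-O(1)}$, independently of $d$, $\tau$ and the $\gamma_i$. On $[0,1]\times\Omega'$, the first and second derivatives of $g_s(y)$ in $(s,y)$ have operator norm at most $C$. To see this, pass to the variables $\sqrt{\gamma_i}\,y_i$. This substitution is a contraction that maps $\Omega'$ into the unit ball, and the coefficients of the quadratic form become $s/(1-s\gamma_i)$.

**Lemma 4.4.** *For each $s\in[0,1]$ there is a hinge sum $\psi_s$ with $|\psi_s-\phi_s|\le\zeta/2$ on $\Omega'$. Its number of terms and its total slope are at most a common bound $\Lambda=d^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.*

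*Proof.* The binomial series gives $\phi_s=\sum_{j\ge1}b_jq_s^j$ with $0\le b_j\le1$. On $\Omega'$, the terms with $j>k$ sum to at most $(1-\varepsilon)^k/\varepsilon$. This is at most $\zeta/4$ for some $k=O(\varepsilon^{-1}\log(1/\varepsilon))$.

Write $q_s(y)=\|\xi\|^2$, where $\xi=(\partial_sM_s)^{1/2}y$. The map $y\mapsto\xi$ has norm at most $1/\varepsilon$ and sends $\Omega'$ into the unit ball. For a uniformly random unit vector $\omega\in\mathbb R^n$,
$$\mathbb E\langle\omega,\xi\rangle^{2j}=\|\xi\|^{2j}\,\mathbb E\,\omega_1^{2j},\qquad \mathbb E\,\omega_1^{2j}\ge n^{-j},$$
where the inequality is Jensen's. Apply Carathéodory's theorem in the space of forms of degree $2j$. It expresses $\|\xi\|^{2j}$ as a nonnegative combination of at most $n^{2j}+1$ powers $\langle\omega,\xi\rangle^{2j}$, with unit vectors $\omega$ and total weight at most $n^j$.

Replace $t^{2j}$ on $[-1,1]$ by its piecewise linear interpolant with mesh $1/W$. The interpolant has error at most $2j/W$. It is a hinge sum with at most $2W$ terms and total slope at most $4j$. Taking $W=\lceil8k^2n^k/\zeta\rceil$ makes the total interpolation error at most $\zeta/4$. The resulting $\psi_s$ has at most $2Wk(n^{2k}+1)$ terms and total slope at most $4k^2n^k/\varepsilon$. ∎

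Let $\mathcal B$ be the concatenation of the blocks of $\psi_s/N$ for $s=1,\frac{N-1}N,\dots,\frac1N$, in this order.

**Lemma 4.5.** *For a suitable integer $N\le C(\Lambda+1)$, the following hold.*

1. *Every path through $\mathcal B$ from $(y,0)$ whose horizontal parts lie in $\Omega'$ has length at least $g_1(y)-\zeta$.*
2. *For each $y\in\Omega$, some path through $\mathcal B$ from $(y,0)$ has length at most $g_1(y)+\zeta$ and has its horizontal parts in $\Omega$.*

*Proof.* Consider the block with index $s$, entered at $y\in\Omega'$ and left at $y'\in\Omega'$. Put $p=\nabla g_s(y)$ and $\nu=\sqrt{1-\|p\|^2}$, and define
$$\Delta=g_s(y)-g_{s-1/N}(y'),\qquad J=\langle p,y-y'\rangle+\frac{\nu\phi_s(y)}N,\qquad D^*=\sqrt{\|y-y'\|^2+\frac{\phi_s(y)^2}{N^2}} .$$
By (6), $J$ is the first-order approximation of $\Delta$. Taylor's theorem gives
$$J-C\|y-y'\|^2-\frac C{N^2}\ \le\ \Delta\ \le\ J+\frac{C\|y-y'\|}N+\frac C{N^2}. \tag{7}$$
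For the upper bound we also used convexity, in the form $g_s(y)-g_s(y')\le\langle p,y-y'\rangle$. By Lemma 4.4, $D^*$ is within $\zeta/(2N)$ of the quantity $D$ in Lemma 4.3 for this block. The block's hinge sum has total slope at most $\Lambda/N$.

For the first part, Cauchy–Schwarz gives $J\le D^*$. Let the whole path have length $T$. Summing the upper bound in (7) over the blocks and using Lemma 4.3 gives, for the starting point $y$,
$$g_1(y)\le\Big(1+\frac{\Lambda+C}N\Big)T+\frac\zeta2+\frac CN .$$
Since $g_1\le1$, we may assume $T\le1$. The claim then follows once $N\ge2(\Lambda+2C)/\zeta$.

For the second part, in each block choose $y'=y-\phi_s(y)p/(N\nu)$. We have $p/\nu=M_sy/\sqrt{1-sq_s(y)}$. So for $N\ge\varepsilon^{-2}$, each coordinate of $y$ is multiplied by a number in $[0,1]$, and $[y,y']\subseteq\Omega$. For this choice,
$$J=D^*=\frac{\phi_s(y)}{N\nu}\le\frac CN .$$
By Lemma 4.3 and the lower bound in (7), the block can be crossed with length at most $\Delta+\zeta/(2N)+C(\Lambda+1)/N^2$. Summing proves the claim once $N\ge2C(\Lambda+1)/\zeta$. ∎

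Lemma 4.5 says nothing about paths that leave $\Omega'$. Convexity lets us handle them without adding tests.

*Proof of Theorem 4.1.* The pipeline consists of the floor, then $\mathcal B$, then the test $h\ge\tau-1-\zeta$. It has at most $3\Lambda N+3$ linear tests, as required. The last test costs every agent exactly $\tau-1-\zeta\ge0$. So an agent is accepted if and only if she can pass the floor and $\mathcal B$ with length at most $1+\zeta$. Call such a path *short*. We prove the two inclusions in (4).

Let $X$ be the set of $(x,h)\in\partial E$ with $\sum_i\gamma_ix_i^2\le(1-2\varepsilon)^2$. Given such a point, set $y_i=(1-\gamma_i)x_i$. Then $y\in\Omega$, and by (5) the distance from $(x,h)$ to $(y,0)$ is $R_1(y)$. Lemma 4.5 extends this move to a short path whose horizontal parts, from the first floor onward, lie in $\Omega$. Thus $X\subseteq A$. Every point of $(1-2\varepsilon)E$ lies on a vertical chord with endpoints in $X$, so
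$$(1-2\varepsilon)E\subseteq\operatorname{conv}X\subseteq A.$$

Now let $z\in A\cap2E$ and $z_0\in X$. The horizontal part of $z$ has $\|\cdot\|_*$-norm at most $2/\varepsilon$. A short path has length at most 2, so all horizontal parts of a short path from $z$ have $\|\cdot\|_*$-norm at most $4/\varepsilon$.

Combine this path, with weight $\theta=\varepsilon^2/4$, and the path from $z_0$ constructed above, with weight $1-\theta$. The result is a short path from $z_\theta=(1-\theta)z_0+\theta z$. From the first floor onward, its horizontal parts lie in $\Omega'$. Let $(y,0)$ be its vertex on the first floor. Lemma 4.5 gives
$$\|z_\theta-(y,0)\|\le1+\zeta-(g_1(y)-\zeta)=R_1(y)+2\zeta .$$
By (5), $z_\theta\in E+2\zeta B\subseteq(1+2\zeta)E$.

Let $\langle\cdot,\cdot\rangle_E$ be the inner product whose unit ball is $E$. We have shown that $\langle z_0,z_\theta\rangle_E\le1+2\zeta$, which means
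$$\langle z_0,z\rangle_E\le1+2\zeta/\theta=1+\varepsilon .$$
This holds for every $z_0\in X$, and hence for every $z_0\in(1-2\varepsilon)E$. Therefore $z\in\kappa^{-1}E$. Finally, $A$ is convex and contains $0$, and $\kappa^{-1}<2$. So $A\cap2E\subseteq\kappa^{-1}E$ implies $A\subseteq\kappa^{-1}E$. ∎

### 4.3 An Exact Characterization of the Feasible Budgets

**Theorem 4.6.** *An ellipsoid $E$ with shortest semi-axis $a$ and longest semi-axis $b$ is screenable at budget $\tau>0$ if and only if $\tau\le a^2/b$ or $\tau\ge a$.*

*Proof.* Theorem 4.1 covers $\tau\ge a$, so assume $\tau<a$.

Suppose $\tau\le a^2/b$. Blaschke's rolling theorem says that a smooth convex body whose principal radii of curvature are all at least $\tau$ has the form $P+\tau B$ with $P$ convex (Schneider, 2014, Section 3.2). The least such radius for $E$ is $a^2/b$. Hence $E=P+\tau B$, where $P\supseteq(a-\tau)B$.

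For $0<\varepsilon<1$, the set $(1-\varepsilon)P+\tau B$ lies in $\operatorname{int}E$. Choose a polytope between it and $E$. Apply the conservative defense to this polytope, shifting each facet inward by $\tau$. No agent outside the polytope can pass. Every point of $(1-\varepsilon)P$ satisfies all the shifted tests, so $A\supseteq(1-\varepsilon)P+\tau B\supseteq(1-\varepsilon)E$.

Now suppose $a^2/b<\tau<a$, and scale so that $a=1$. Write $E$ as in Section 4.2, now with $\gamma_1=b^{-2}<1$ and all $\gamma_i\le1$. For $y=te_1$, identity (5) remains valid if the terms of its last sum with $i\ge2$ are read as $(1-\gamma_i)x_i^2$.

Take $0<t<(1-\gamma_1)b$. By (5), the agent $(y,0)$ has depth $R_1(y)$. All its nearest boundary points have first coordinate $t/(1-\gamma_1)$, and they include points strictly above and strictly below the floor. As $t\to(1-\gamma_1)b$, the depth tends to $1/b$. Fix $t$ for which it is less than $\tau$.

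Let $Y$ consist of $(y,0)$ and the two points $z_\pm=(0,\pm(1-\tau))$, which have depth $\tau$. The contact normals of $(y,0)$ all have the same first coordinate. So one that maximizes the product with $z_+-(y,0)$ points upward, and one that maximizes the product with $z_--(y,0)$ points downward. Thus $(y,0)$ is not free, and $E$ is not screenable by Theorem 3.4. ∎

## 5 Only Ellipsoids Can Be Defended Under Every Cost

**Theorem 5.1.** *For a convex body $K\subset\mathbb R^d$, $d\ge2$, the following are equivalent. In each case the inradius is measured in the given cost.*

1. *$K$ is an ellipsoid.*
2. *Under every Mahalanobis cost, $K$ is screenable at every budget at least its inradius.*
3. *Under every Mahalanobis cost, $K$ is screenable at some budget at least its inradius.*

*Proof.* Affine images of ellipsoids are ellipsoids, so Theorem 4.1 shows that 1 implies 2. Clearly 2 implies 3. Suppose $K$ is not an ellipsoid. We will construct a cost and three agents, none of whom is free.

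*Step 1: three contact points.* By John's theorem (Ball, 1997, Theorem 3.1), after an affine change of coordinates we have $B\subseteq K$, and the contact set
$$S=\{v:\|v\|=1,\ \sigma_K(v)=1\}$$
contains points $v_i$ with $\sum_ic_iv_i=0$ and $\sum_ic_iv_iv_i^\top=I$ for some $c_i>0$. These equations imply that $S$ lies in no affine hyperplane.

We claim that some circle $\Gamma$ through three points of $S$ is not contained in $S$. Otherwise, project stereographically from a point of $S$. The image of the rest of $S$ contains the line through any two of its points, so it is an affine subspace of $\mathbb R^{d-1}$. It is not a proper subspace, because $S$ lies in no hyperplane. Then $S$ is the whole sphere and $K=B$, a contradiction.

Let $Z=S\cap\Gamma$. Let $u_1\ne u_2$ be the endpoints of a component of $\Gamma\setminus S$, and let $u_3$ be a third point of $Z$. Choose an affine function $\ell$ that vanishes at $u_1,u_2$ and is positive at $u_3$. The quadratic polynomial
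$$q(v)=\ell(v)\,(1-\langle u_3,v\rangle)$$
is nonnegative on $Z$, and its zeros in $Z$ are exactly $u_1,u_2,u_3$.

The $u_i$ are affinely independent. So there are points $x_1,x_2,x_3$ and numbers $\beta_j$ with $\langle u_i,x_j\rangle=\beta_j+\mathbb 1[i=j]$. Let $T$ be the triangle with these vertices, and let $R=\max_j\|x_j\|$. If $x\in T$ has barycentric coordinates $t_1,t_2,t_3$, then
$$\langle u_j,x\rangle=\beta(x)+t_j,\qquad\text{where }\beta(x)=\sum_it_i\beta_i .$$

Choose disjoint closed spherical caps $N_j$ around the $u_j$ on which $\|v-u_j\|\le1/(100R)$. Let $N_0$ be the closure of the rest of the sphere. After multiplying $\ell$ by a positive constant, we have $q\ge2R+2$ on $Z\cap N_0$.

*Step 2: the cost.* Let $\Pi$ be the affine plane containing $\Gamma$. For small $\lambda>0$, put
$$q_\lambda(v)=q(v)+\lambda^{-1/4}\operatorname{dist}(v,\Pi)^2 .$$
On the unit sphere we can write $q_\lambda(v)=v^\top Qv+\langle w,v\rangle$, where $Q$ is symmetric and $Q,w$ have norm $O(\lambda^{-1/4})$. We use the cost with unit ball $U=(I-\lambda Q)B$, and we set $o=-\lambda w$. Uniformly on the sphere, $\sigma_U\to1$ as $\lambda\to0$, and
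$$\sigma_U(v)+\langle o,v\rangle=1-\lambda q_\lambda(v)+O(\lambda^{3/2}).$$
The rescaled gap between $K$ and $o+U$ is therefore
$$\chi_\lambda(v):=\frac{\sigma_K(v)-\sigma_U(v)-\langle o,v\rangle}\lambda=\frac{\sigma_K(v)-1}\lambda+\frac{\operatorname{dist}(v,\Pi)^2}{\lambda^{1/4}}+q(v)+O(\lambda^{1/2}).$$

The first two terms on the right are nonnegative, and they both vanish exactly on $Z$. So if $v_\lambda\to v$ along a sequence on which $\chi_\lambda(v_\lambda)$ is bounded above, then $v\in Z$ and $\liminf\chi_\lambda(v_\lambda)\ge q(v)$. By compactness, for $j=1,2,3$,
$$\chi_\lambda(u_j)\to0,\qquad\liminf_{\lambda\to0}\min_{N_j}\chi_\lambda\ge0,\qquad\liminf_{\lambda\to0}\min_{N_0}\chi_\lambda\ge2R+2. \tag{8}$$

For $x\in T$ and small $\lambda$, the agent $o+\lambda x$ lies in $\operatorname{int}K$. By (1), her depth is $1-\lambda G(x)$, where
$$G=\max(G_0,G_1,G_2,G_3),\qquad G_j(x)=\max_{v\in N_j}\frac{\langle v,x\rangle-\chi_\lambda(v)}{\sigma_U(v)} .$$
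Her contact normals are the vectors $\hat v=v/\sigma_U(v)$ for which $v$ attains $G(x)$. Using (8), fix $\lambda$ so small that for all $x\in T$, $j\in\{1,2,3\}$ and $v\in N_j$,
$$|G_j(x)-\beta(x)-t_j|\le0.02,\qquad G_0(x)<G_j(x),\qquad|\langle\hat v-u_j,x\rangle|\le0.02. \tag{9}$$

*Step 3: the agents.* Let $\{i,j,k\}=\{1,2,3\}$. By (9), $G_j-G_k$ changes sign on the edge $[x_j,x_k]$. Choose a zero $m_{jk}=m_{kj}$ on this edge. At this point $t_i=0$ and $t_j,t_k\in[0.48,0.52]$. Hence all contact normals of $o+\lambda m_{jk}$ come from $N_j\cup N_k$, and each of these two caps supplies at least one. Let $Y$ consist of the three agents $o+\lambda m_{jk}$.

For $v\in N_j$ and $v'\in N_k$, (9) gives
$$\langle\hat v-\hat v',\,m_{ji}-m_{jk}\rangle\ge\langle u_j-u_k,\,m_{ji}-m_{jk}\rangle-0.08\ge0.48-0.04-0.08>0 .$$
So no normal from $N_k$ witnesses that $o+\lambda m_{jk}$ is free. Exchanging $j$ and $k$ excludes the normals from $N_j$. Thus no point of $Y$ is free.

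It remains to check the depth hypothesis of Theorem 3.4. Let $\bar m$ be the average of the three points $m_{jk}$. Its barycentric coordinates are below $0.35$, so $G(\bar m)\le\beta(\bar m)+0.37$. The average of the three values $G(m_{jk})$ is at least $\beta(\bar m)+0.46$. Some agent in $Y$ therefore has smaller depth than $o+\lambda\bar m$, and hence has depth less than the inradius. By Theorem 3.4, under this cost $K$ is not screenable at any budget at least its inradius. ∎

## 6 Discussion

Zig-zagging can serve the firm as well as the agent. It lets a fixed list of linear tests select an ellipsoid at budgets where no single classifier can safely accept anyone. For any other convex body there is a cost under which, at each such budget, a positive fraction of the qualified agents is lost however long the pipeline is.

The defense relies on a common, known budget, and it is expensive for the agents. By Claim 3.2 this expense is unavoidable: in any pipeline without false positives, every accepted agent spends at least $\tau$ minus the inradius of $K$.

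Two questions remain open. First, Theorem 5.1 quantifies over all costs, and we do not characterize the screenable bodies for one fixed cost. Theorem 3.4 gives only a necessary condition. Second, we do not know whether the number of tests in Theorem 4.1 can be made polynomial in both $d$ and $1/\varepsilon$.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita. On classification of strategic agents who can both game and improve. FORC, 2022.
- C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020. arXiv:1905.11877.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
- A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Springer, 2003.
- M. Brückner and T. Scheffer. Stackelberg games for adversarial prediction problems. KDD, 2011.
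- L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian and J. Ziani. Sequential strategic screening. ICML, 2023. arXiv:2301.13397.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. ITCS, 2016.
- Z. Huang, L. Alkarmi and M. Liu. Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202, 2026.
- E. Perez-Richet and V. Skreta. Test design under falsification. *Econometrica*, 2022.
- X. Qiu and L. Shan. Multi-dimensional test design. arXiv:2502.12264, 2025.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- M. Sellke. Chasing convex bodies optimally. SODA, 2020. arXiv:1905.11968.
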